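# MINIMUM HELLINGER DISTANCE ESTIMATES AT THE BOUNDARY OF EFFICIENCY

Claude

*Autonomous unpublished manuscript*

Independent observations in $R^d$ have a density $g$ which need not belong to the parametric family being fitted. The family is twice differentiable in quadratic mean, and the parameter $T(g)$ of its member nearest to $g$ in Hellinger distance is unique and nondegenerate. A minimum Hellinger distance estimator is constructed from sample spacings along a Peano curve. It is asymptotically normal about $T(g)$ and efficient whenever a modulus $\Omega_g(t)$, which measures the roughness of $g$ and of the influence function on balls of probability $t$, is of a prescribed order $\varphi(t)=o(t^{1/2})$. Unbounded support and heavy tails are allowed. Near a smooth density in a smooth model, and under mild conditions on $\varphi$, this requirement is exact: the class $\Omega_g=O(\varphi)$ admits an efficient estimator if and only if $\varphi(t)=o(t^{1/2})$, and a root-$n$ consistent estimator if and only if $\varphi(t)=O(t^{1/2})$.

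*AMS subject classifications.* Primary 62G35; Secondary 62F12, 62G20.

*Key words and phrases.* Hellinger distance, misspecified model, asymptotic efficiency, spacings, critical smoothness.

## 1. Introduction

The problem considered here arises when a parametric model is used but not believed. Random vectors $X_1,\dots,X_n$ in $R^d$ are independent with density $g$ and distribution $G$. A family $\{f_\theta:\theta\in\Theta\}$ is to be fitted, the target being the value $T(g)$ which minimizes the $L_2$ distance $\|f_\theta^{1/2}-g^{1/2}\|$. How much must be assumed about $g$ in order to estimate $T(g)$ efficiently?

Beran (1977) showed that $T$ has a derivative $\rho_g$ with respect to $g^{1/2}$. His Theorem 4 states that, for a suitable kernel estimator $\hat g_n$, the limiting distribution of $n^{1/2}[T(\hat g_n)-T(g)]$ is $N(0,4^{-1}\int\rho_g\rho_g^T)$. His Theorem 5 shows that no regular estimator does better. Theorem 4 assumes that $d=1$, that $\rho_g$ has a compact support on which it is continuous and $g$ is positive, and that $g''$ is bounded. The normal family is thereby excluded.

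Later work has followed several lines. Tamura and Boos (1986) treated multivariate location and covariance, where the kernel contributes a bias which need not be negligible; see also Hooker (2016). Cheng and Vidyashankar (2006) and Kuchibhotla and Basu (2017) admit unbounded support under smoothness and tail conditions. Basu and Lindsay (1994) smooth the model as well as the data, and Hjort (2026) replaces $\hat g_n$ by a wider parametric fit. In general, both devices change the target when the model is false. For correctly specified univariate models, efficient estimators based on spacings of growing order are due to Ekström, Mirakhmedov and Jammalamadaka (2020).

The weakest smoothness assumptions occur in the literature on integral functionals. For densities bounded away from zero on a compact set, the critical order of smoothness is $d/4$ (Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1996), Krishnamurthy et al. (2014)). The closest results for densities not bounded away from zero are those of Berrett and Samworth (2023). Their general efficiency theorem requires smoothness above $d/2$, lowered to $d/4$ in some cases with $d\le3$, together with a bounded density and strict inequalities among moment and tail exponents.

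This paper replaces the separate assumptions on support, positivity, smoothness and tails by a condition on one modulus $\Omega_g$, and determines what happens at the critical order itself. Call an estimator $\tilde\theta_n$ *efficient at $g$* if

$$n^{1/2}[\tilde\theta_n-T(g)]=n^{-1/2}\sum_{i=1}^n\frac{\rho_g(X_i)}{2g^{1/2}(X_i)}+o_p(1). \tag{1.1}$$

Suppose that $T$ is nondegenerate at $g$ in the sense of Section 2. The main result, Theorem 2, gives (1.1) and Beran's limiting distribution in every dimension, provided $\Omega_g(t)=o(t^{1/2})$ and the order of the spacings grows slowly enough. The condition follows from Beran's assumptions. It also holds in the critical Sobolev space $H^{d/4}$, under the side conditions of Lemma 4, and for normal, Cauchy and gamma models. The functional $T$ is unchanged, and the density estimator makes no use of the model. That estimator is not a kernel estimator, however, and nothing new is claimed for $T(\hat g_n)$ with a kernel $\hat g_n$.

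The reason for using spacings can be seen heuristically. The square root of a kernel estimator has a relative bias which depends on the height of $g$. A cell formed from $k$ consecutive spacings has a probability content whose distribution does not depend on $g$ (cf. Tukey (1947)). The corresponding relative bias is therefore a constant, as in Kozachenko and Leonenko (1987), and a constant factor does not affect $T$. So $k$ may grow arbitrarily slowly, which is what is needed to reach the critical order.

Section 2 defines the estimator and the modulus. Section 3 contains the distribution theory, and Section 4 gives checkable conditions and examples. Section 5 proves, for smooth models, that no estimator allows the order $o(t^{1/2})$ to be relaxed. All asymptotic statements are for fixed $g$.

## 2. The functional and the estimator

Let $\Theta\subset R^p$ and $s_\theta=f_\theta^{1/2}$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(R^d)$, $|Q|$ for Lebesgue measure, and $\operatorname{av}_Qf=|Q|^{-1}\int_Qf$. Constants $c$ and $C$, and those implied by $\lesssim$, do not depend on $n$, $k$, $t$ or the cell under discussion.

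For $u\in L_2$, let $T[u]$ minimize $\|s_\theta-u\|$, or equivalently maximize $\langle s_\theta,u\rangle$. Any measurable choice may be used, with an arbitrary value if there is no maximizer. Thus $T(g)=T[g^{1/2}]$, and for nonzero $u\ge0$, $T[u]$ is the value of $T$ at the density $u^2/\|u\|^2$. We say that $T$ is *nondegenerate at $g$* if

(a) $\theta_0=T(g)$ is interior to $\Theta$, and $\sup_{|\theta-\theta_0|\ge\varepsilon}\langle s_\theta,g^{1/2}\rangle<\langle s_{\theta_0},g^{1/2}\rangle$ for every $\varepsilon>0$;

(b) the map $\theta\mapsto s_\theta\in L_2$ has a Fréchet derivative $\dot s_\theta$ near $\theta_0$, which in turn has a Fréchet derivative $\ddot s_{\theta_0}$ at $\theta_0$;

(c) $A=\langle\ddot s_{\theta_0},g^{1/2}\rangle$ is nonsingular.

These are essentially the assumptions of Beran's Theorem 2. Put $\rho_g=-A^{-1}\dot s_{\theta_0}$, and note that $\langle\rho_g,g^{1/2}\rangle=0$. His argument gives the following.

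**LEMMA 1.** *Suppose $T$ is nondegenerate at $g$, $\{u_n\}$ is bounded in $L_2$, $\sup_\theta|\langle s_\theta,u_n-g^{1/2}\rangle|\to0$, and $\langle\ddot s_{\theta_0},u_n\rangle\to A$. Then*

$$T[u_n]-T(g)=(I+o(1))\langle\rho_g,u_n\rangle. \tag{2.1}$$

*In particular, (2.1) holds if $\|u_n-g^{1/2}\|\to0$.*

PROOF. By (a) and the continuity of $s_\theta$ near $\theta_0$, maximizers $\theta_n$ exist eventually and tend to $\theta_0$. By (b),
$$0=\langle\dot s_{\theta_n},u_n\rangle=\langle\dot s_{\theta_0},u_n\rangle+(A+o(1))(\theta_n-\theta_0).$$
Now use (c). ∎

Passing to subsequences gives the same statement with convergence in probability.

**The curve.** We need a surjection $\Gamma:R\to R^d$ which preserves Lebesgue measure, is one-to-one off a null set, and satisfies

$$|\Gamma(y)-\Gamma(y')|\le c_0|y-y'|^{1/d}. \tag{2.2}$$

Peano's curve from $[0,1]$ onto $[0,1]^d$ has these properties (Milne (1980)). It deals the ternary digits of $y$ to the $d$ coordinates in turn, replacing a digit $a$ by $2-a$ when the earlier digits of $y$ dealt to other coordinates have an odd sum. Translate the interval and the cube to have centre 0, and call the result $\Gamma_0$. Prefixing $2d$ ones to a ternary expansion changes none of the parities, so $\Gamma_0(9^{-d}y)=\Gamma_0(y)/9$. Hence $\Gamma(y)=9^j\Gamma_0(9^{-jd}y)$, for $j$ large, is well defined on $R$ and has the required properties. Let $\tau$ be a Borel right inverse of $\Gamma$. When $d=1$, both maps are the identity.

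**The estimator.** Fix an integer $\ell\ge\lfloor d/4\rfloor$, and put
$$J=2\ell+1,\qquad \beta=(2\ell+2)/d>\tfrac12 .$$
Throughout, $k=k_n\ge\max(12,J+1)$ and $k/n\to0$.

Arrange the numbers $Y_i=\tau(X_i)$ in cyclic order by joining the two ends of the line. Let $I_i$ be the half-open arc from $Y_i$ to its $k$th successor. Call $Q_i=\tau^{-1}(I_i)$ a *cell*, and call the $k-1$ observations between the ends of the arc its *inner points*. Every $x$ lies in exactly $k$ cells. The $k$ cells whose arcs pass through infinity are unbounded. Each of the others has diameter at most $c_0|Q_i|^{1/d}$.

We use the inequality of Brudnyi and Ganzburg (1973): if $Q$ is a measurable subset of a ball $B$ and $|Q|\ge c|B|$, then $\sup_B|\pi|\le C(c,d,\ell)\sup_Q|\pi|$ for polynomials $\pi$ of degree at most $\ell$. Apply it to the part of a bounded cell on which $|\pi|$ is at most twice its mean. This gives $\sup_{Q_i}|\pi|\lesssim\operatorname{av}_{Q_i}|\pi|$. Consequently the orthogonal projection $\Pi_i$ onto these polynomials in $L_2(Q_i,dx/|Q_i|)$ has a kernel $K_i$ with

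$$|K_i(x,y)|\le C(d,\ell),\qquad x,y\in Q_i. \tag{2.3}$$

Let $U_{ij}(x)$ be the average of $\prod_{l=1}^j[K_i(x,Z_l)-1]$ over all sets $\{Z_1,\dots,Z_j\}$ of $j$ inner points, with $U_{i0}=1$. Define

$$P_i=\sum_{j=0}^J\binom{1/2}{j}U_{ij},\qquad v_i=\Big(\frac{k}{n|Q_i|}\Big)^{1/2}P_i\,1_{Q_i},$$

with $v_i=0$ for unbounded cells. The estimators of $g^{1/2}$ and of $T(g)$ are

$$v=k^{-1}\sum_{i=1}^nv_i,\qquad\hat\theta_n=T[v]. \tag{2.4}$$

For $d\le3$ one may take $\ell=0$. Then $P_i=1$, and $v$ is an average of square roots of histograms. Overlapping spacings have long been used for univariate integral functionals; see van Es (1992). For $\ell\ge1$, $v$ can take negative values, and a nonnegative version is given at the end of Section 3.

**The modulus.** Fix $\Lambda>1$. This constant does not enter (2.4), so a hypothesis on the modulus need hold for only one value of it. For $0<t<1$, let $B=B(x,t)$ be the smallest closed ball with centre $x$ and $G(B)=t$. Call $x$ *$t$-flat* if $\operatorname{ess\,sup}_Bg\le\Lambda\operatorname{ess\,inf}_Bg$. On $B$, put $\bar g=t/|B|$ and $\gamma=g/\bar g$. For a function $f$ on $B$, define the function
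$$\Delta_jf=|f-\pi_jf|+\operatorname{av}_B|f-\pi_jf|,$$
where $\pi_j$ is the $L_2(B)$ projection onto polynomials of degree at most $j$.

Given a scalar or vector $\sigma\in L_2$, let $\psi=\sigma/g^{1/2}$ where $g>0$, and $\psi=0$ elsewhere. If $x$ is $t$-flat, set

$$\omega(x,t)=\bar g\operatorname{av}_B\Big\{|\psi|\big[(\Delta_\ell\gamma)^2+(\Delta_0\gamma)^{2\ell+2}\big]+\Delta_\ell\psi\,\Delta_\ell\gamma\Big\}. \tag{2.5}$$

Otherwise set

$$\omega(x,t)=|\sigma(x)|\sup_{t'\le t}\big(t'/|B(x,t')|\big)^{1/2}. \tag{2.6}$$

Finally, let
$$\Omega(\sigma,g;t)=\int\omega(x,t)\,dx,\qquad\Omega_g(t)=\Omega(\rho_g,g;t).$$
Expression (2.5) is of second order in the local approximation errors. Expression (2.6) is the charge for tails and zeros.

A *gauge* is a positive nondecreasing function $\varphi$ on $(0,\infty)$ such that $\varphi(t)/t^\beta$ is nonincreasing. Order relations in $t$ refer to $t\to0$.

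## 3. Asymptotic distributions

Put $D_i=G(Q_i)$, $W(t)=(k/nt)^{1/2}$ and $W_i=W(D_i)$. Let $D$ have the Beta$(k+1,n-k)$ distribution. The moment formulas for this distribution, and the inequality $|W(t)-1|\le W(t)|nt/k-1|$, give

$$EW(D)^{24}\lesssim1,\qquad E(nD/k)^j\le C_j\quad(j>0),\qquad E[W(D)-1]^8\lesssim k^{-4}. \tag{3.1}$$

The same bounds hold for Beta$(k+2,n-k-1)$. By Jensen's inequality, $w_n=EW(D)$ lies in $[\frac12,1]$.

Let $\mathscr F_i$ be generated by the set of labels of the inner points of $Q_i$ and by the values of all the other observations. Given $\mathscr F_i$, the cell $Q_i$ is fixed and its inner points are independent with law $G(\cdot\mid Q_i)$.

**LEMMA 2.** *Let $g$ be any density, and let $n\ge2k+2$.*

(i) *For measurable $f\ge0$, $\;E\,k^{-1}\sum_i\int_{Q_i}f(x,D_i)\,dx=\int Ef(x,D)\,dx$.*

(ii) *If $\xi_i$ is a function of the end points and inner points of $Q_i$, and $E(\xi_i\mid\mathscr F_i)=0$, then $E(\sum\xi_i)^2\le2k\sum E\xi_i^2$.*

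(iii) *For $\psi\in L_2(G)$ and $m=1,2$,*
$$\operatorname{Var}\Big[k^{-1}\sum_i(W_i-1)^m\int_{Q_i}\psi\,dG\Big]\lesssim n^{-1}k^{1-m}\int\psi^2dG .$$

PROOF. The distribution function of $Y_1$ carries the sample to $n$ independent uniform points on a circle of length one. For a fixed point $u$ of the circle, let $L_j(u)$ and $R_j(u)$ be the distances to the $j$th sample point on the left and on the right. The arcs covering $u$ have lengths
$$D^{(j)}(u)=L_j(u)+R_{k+1-j}(u),\qquad1\le j\le k.$$
Each is a sum of $k+1$ of the $n+1$ spacings formed by $u$ and the sample, and so is distributed as $D$. This proves (i).

The event that $Q_j$ and $Q_i$ are disjoint belongs to $\mathscr F_i$, and on this event $\xi_j$ is $\mathscr F_i$-measurable. Disjoint pairs therefore contribute nothing to $E(\sum\xi_i)^2$. Each cell meets fewer than $2k$ cells, and (ii) follows from $2|\xi_i\xi_j|\le\xi_i^2+\xi_j^2$.

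For (iii), let $a(u)$ be the function on the circle corresponding to $\psi$. It suffices to bound, for each $j$, the variance of
$$V=\int a(u)[W(D^{(j)}(u))-1]^m\,du .$$
Let $V_l$ be the same integral with the $l$th point deleted, the function $W$ being unchanged. The inequality of Efron and Stein (1981) gives $\operatorname{Var}V\le\sum_lE(V-V_l)^2$.

A deletion changes $D^{(j)}(u)$ only if it removes one of the $k+1$ points of that arc. It then adds one of the two adjacent spacings, say $Z$. By the mean value theorem, $(W-1)^m$ changes by at most
$$Z\,(n/k)\,W(D^{(j)})^3\big\{|W(D^{(j)})-1|+|W(D^{(j)}+Z)-1|\big\}^{m-1}.$$
Let $M(u)$ be the sum of this bound over the two choices of $Z$. The set of points affected by a given deletion consists of $k+1$ consecutive sample spacings. If it contains $u$, its length is at most $D^*(u)=L_{k+1}(u)+R_{k+1}(u)$. The Cauchy–Schwarz inequality yields
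$$\sum_l(V-V_l)^2\le(k+1)\int a^2M^2D^*\,du .$$
Since $EZ^8\lesssim n^{-8}$ and $E(D^*)^4\lesssim(k/n)^4$, Hölder's inequality and (3.1) give $E(M^2D^*)\lesssim n^{-1}k^{-m}$. This proves (iii). ∎

On a bounded cell let $q_i=g|Q_i|/D_i$, so that $\operatorname{av}_{Q_i}q_i=1$. Let $S$ be the Taylor polynomial of degree $J$ of the square root about 1. Because $E(U_{ij}\mid\mathscr F_i)=(\Pi_iq_i-1)^j$,

$$\bar v_i:=E(v_i\mid\mathscr F_i)=W_i\,(D_i/|Q_i|)^{1/2}\,S(\Pi_iq_i)\,1_{Q_i}. \tag{3.2}$$

For unbounded cells, $\bar v_i=0$. The next lemma is deterministic.

**LEMMA 3.** *Let $b_i=\langle\sigma,\bar v_i-W_ig^{1/2}1_{Q_i}\rangle$. There is $c_1\in(0,1)$, depending only on $d$ and $\Lambda$, such that $D_i<c_1^2$ implies*

$$|b_i|\lesssim W_i\int_{Q_i}\big[\omega(x,D_i/c_1)+\omega(x,D_i/c_1^2)\big]dx. \tag{3.3}$$

PROOF. Suppose $x$ is $t$-flat and $B(x,t)$ has radius $R$. Let $B'$ be the concentric ball of radius $R/2$. By (2.2), $\Gamma$ maps the two intervals of length $(R/2c_0)^d$ adjoining $\tau(x)$ into $B'$. By flatness, each of these intervals has probability at least a constant times $t$. So has every ball of radius $R/2$ centred in $B'$. Hence $c_1$ can be chosen with two properties:

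- every cell which contains $x$ and has probability at most $c_1t$ is contained in $B'$;
- every point of $B'$ is $c_1t$-flat.

Drop the subscript from $Q_i$, $q_i$ and $\Pi_i$, and put $t_1=D_i/c_1$ and $t_2=D_i/c_1^2$.

*Case 1: no point of $Q$ is $t_2$-flat.* By Lebesgue's differentiation theorem, $|\sigma|g^{1/2}\le\omega(\cdot,t_2)$ almost everywhere on $Q$. This suffices if $Q$ is unbounded. If $Q$ is bounded, it lies in a ball of volume $C|Q|$ about any of its points $x$, so $|B(x,D_i)|\lesssim|Q|$. By (2.3), $S(\Pi q)$ is bounded. Thus $|\sigma\bar v_i|\lesssim W_i\,\omega(\cdot,t_2)$ on $Q$, and (3.3) follows.

*Case 2: some point of $Q$ is $t_2$-flat.* The two properties show that every $x\in Q$ is $t_1$-flat, and then that $Q\subset B=B(x,t_1)$. Flatness gives $|Q|\ge c_1|B|/\Lambda$ and $\Lambda^{-1}\le q\le\Lambda$. Put $e=q-\Pi q$. Since $q=\gamma/\operatorname{av}_Q\gamma$ and $\Pi$ reproduces polynomials, (2.3) implies

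$$|e|\lesssim\Delta_\ell\gamma,\qquad|q-1|\lesssim\Delta_0\gamma\qquad\text{on }Q. \tag{3.4}$$

By (3.2),
$$b_i=W_iD_i\operatorname{av}_Q\{\psi q^{1/2}[S(q-e)-q^{1/2}]\}.$$
On $[\Lambda^{-1},\Lambda]$ we have $S(q)=q^{1/2}+O(|q-1|^{J+1})$ and $S'(q)=\frac12q^{-1/2}+O(|q-1|^J)$. Also $|e||q-1|^J\lesssim e^2+|q-1|^{J+1}$. Therefore
$$q^{1/2}[S(q-e)-q^{1/2}]=-e/2+O(e^2+|q-1|^{2\ell+2}).$$
As $e$ is orthogonal on $Q$ to polynomials of degree at most $\ell$, we have $\operatorname{av}_Q\psi e=\operatorname{av}_Q(\psi-\pi_\ell\psi)e$. Insert (3.4), enlarge $Q$ to $B$, and use $D_i\le\Lambda\bar g|Q|$. The result is $|b_i|\lesssim W_i|Q|\,\omega(x,t_1)$ for every $x\in Q$. Averaging over $x$ gives (3.3). ∎

**THEOREM 1.** *Let $g$ be any density on $R^d$, and let $\sigma\in L_2$.*

(i) *$\|v\|\le C$ and $\langle\sigma,v\rangle-w_n\langle\sigma,g^{1/2}\rangle\to_p0$. If $k\to\infty$, then $\|v-g^{1/2}\|\to_p0$.*

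(ii) *If $\sigma\perp g^{1/2}$ and $\Omega(\sigma,g;t)=O(\varphi(t))$ for a gauge $\varphi$, then $\langle\sigma,v\rangle=O_p(n^{-1/2}+\varphi(k/n))$.*

(iii) *If, in addition to the assumptions of* (ii), *$k\to\infty$ and $\sigma=0$ almost everywhere on $\{g=0\}$, then*
$$\langle\sigma,v\rangle=(2n)^{-1}\sum_i\psi(X_i)+o_p(n^{-1/2})+O_p(\varphi(k/n)).$$

PROOF. We may take $\sigma$ scalar. Write $\langle\sigma,v\rangle=T_1+T_2+T_3$, where

$$T_1=k^{-1}\sum W_i\int_{Q_i}\psi\,dG,\qquad T_2=k^{-1}\sum b_i,\qquad T_3=k^{-1}\sum\langle\sigma,v_i-\bar v_i\rangle .$$

Put $\eta_i=\operatorname{av}_{Q_i}|q_i-1|\le2$, with $\eta_i=2$ for unbounded cells. By (2.3), $|\Pi_iq_i-1|\lesssim\eta_i$ on $Q_i$.

Consider all possible cells $Q\ni x$ with $G(Q)\le t$. Let $\eta(x,t)$ be the supremum of their values of $\eta$. Let $\zeta(x,t)$ be the supremum of $|\sigma(x)-\operatorname{av}_Q\sigma|$ over the bounded ones. For $G$-almost every $x$, $g(x)>0$ and $\tau(x)$ is a Lebesgue point of $g\circ\Gamma$ and of $\sigma\circ\Gamma$. Arcs containing such a point shrink to it as their probability tends to zero. Hence

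$$\eta(x,t)\to0,\qquad\zeta(x,t)\to0\qquad\text{as }t\to0,\text{ for $G$-almost every }x. \tag{3.5}$$

By the Hardy–Littlewood maximal theorem on the line, $\sup_t\zeta(\cdot,t)\in L_2$.

*The term $T_3$.* By (2.3) and the variance formula for $U$-statistics (Hoeffding (1948)), the conditional variance of $U_{ij}(x)$ is $O(1/k)$ for $j=1$ and $O(\eta_i^2/k+1/k^2)$ for $j\ge2$. Moreover $\int_{Q_i}U_{i1}=0$, so $\sigma$ may be centred in the term $j=1$. Thus

$$\operatorname{Var}(\langle\sigma,v_i\rangle\mid\mathscr F_i)\lesssim n^{-1}\int_{Q_i}\big[(\sigma-\operatorname{av}_{Q_i}\sigma)^2+(\eta_i^2+k^{-1})\sigma^2\big].$$

Since $\int_Q(\sigma-\operatorname{av}_Q\sigma)^2=\int_Q\sigma(\sigma-\operatorname{av}_Q\sigma)$, parts (i) and (ii) of Lemma 2 give

$$nET_3^2\lesssim\int E\big[|\sigma(x)|\zeta(x,D)+(\eta(x,D)^2+k^{-1})\sigma^2(x)\big]dx .$$

The right side is always bounded. Under the assumptions of (iii) it tends to zero, by (3.5), $D\to_p0$ and dominated convergence.

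*Proof of* (i). Each point lies in $k$ cells, so $\|v\|^2\le k^{-1}\sum\|v_i\|^2\le C$. Next, $\|\bar v_i-W_ig^{1/2}1_{Q_i}\|^2\lesssim(k/n)\eta_i=W_i^2D_i\eta_i$. By Lemma 2(i), (3.1) and (3.5),

$$E\,k^{-1}\sum\|\bar v_i-W_ig^{1/2}1_{Q_i}\|^2\lesssim E\Big[W(D)^2\int\eta(x,D)\,dG(x)\Big]\to0. \tag{3.6}$$

Hence $T_2\to_p0$. By Lemma 2, $T_1$ has mean $w_n\langle\sigma,g^{1/2}\rangle$ and variance $O(1/n)$. This proves the second assertion.

The averages $k^{-1}\sum\|v_i-\bar v_i\|^2$ and $k^{-1}\sum(W_i-1)^2D_i$ both have expectation $O(1/k)$. With (3.6), this shows for $k\to\infty$ that

$$\|v-g^{1/2}\|^2\le k^{-1}\sum\|v_i-g^{1/2}1_{Q_i}\|^2\to_p0. \tag{3.7}$$

*Proof of* (ii). Now $T_1$ and $T_3$ are $O_p(n^{-1/2})$. Choose $t_0<1$ such that $\Omega(\sigma,g;t)\lesssim\varphi(t)$ for $t\le t_0$. By the Glivenko–Cantelli theorem, $\max_iD_i\le c_1^2t_0$ with probability tending to one. By Lemmas 3 and 2(i), the expectation of $|T_2|$ on that event is at most a constant times

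$$E[W(D)\varphi(D)]\le\varphi(k/n)\,E\big[W(D)\{1+(nD/k)^\beta\}\big]\lesssim\varphi(k/n). \tag{3.8}$$

*Proof of* (iii). Only $T_1$ remains. Let $\bar\psi_i=D_i^{-1}\int_{Q_i}\psi\,dG$. The identity $2W=1+W^2-(W-1)^2$ and the equation $\int\psi\,dG=0$ give

$$T_1=(2n)^{-1}\sum\bar\psi_i-(2k)^{-1}\sum(W_i-1)^2\int_{Q_i}\psi\,dG .$$

The last term has mean exactly zero by Lemma 2(i), and variance $O(1/nk)$ by Lemma 2(iii).

Let $\xi_i$ be the mean of $\psi$ over the inner points of $Q_i$, less $\bar\psi_i$. Each observation is an inner point of $k-1$ cells, so $\sum\xi_i=\sum\psi(X_i)-\sum\bar\psi_i$. Define $\zeta'$ as $\zeta$ was defined, but using $\psi$ and its $G$-averages over all cells. Lemma 2 gives

$$n^{-1}E\Big(\sum\xi_i\Big)^2\lesssim n^{-1}\sum E\,D_i^{-1}\int_{Q_i}\psi(\psi-\bar\psi_i)\,dG\le E\Big[W(D)^2\int|\psi(x)|\,\zeta'(x,D)\,dG(x)\Big].$$

By the differentiation and maximal theorems on the circle of Lemma 2, $\int|\psi|\zeta'(\cdot,t)\,dG$ is bounded and tends to zero with $t$. So $\sum\xi_i=o_p(n^{1/2})$, and (iii) follows. ∎

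We can now prove the main result.

**THEOREM 2.** *Suppose*

(i) *$T$ is nondegenerate at the density $g$ on $R^d$;*

(ii) *$\Omega_g(t)=O(\varphi(t))$ for a gauge $\varphi(t)=o(t^{1/2})$;*

(iii) *$k\to\infty$ and $n^{1/2}\varphi(k/n)\to0$.*

*Then $\hat\theta_n$ is efficient at $g$, and*
$$n^{1/2}[\hat\theta_n-T(g)]\ \to_d\ N\Big(0,\ 4^{-1}\int\rho_g\rho_g^T\,dx\Big).$$
*If $g=f_\theta$, the covariance matrix is the inverse of the Fisher information $4\int\dot s_\theta\dot s_\theta^T$.*

PROOF. Almost every point of $\{g=0\}$ is a density point of that set, and so is not $t$-flat for any $t$. By (2.6), for $t\le\frac12$,
$$\Omega_g(t)\ge t^{1/2}\int_{\{g=0\}}|\rho_g(x)|\,|B(x,\tfrac12)|^{-1/2}dx .$$
Thus (ii) forces $\rho_g=0$ almost everywhere on $\{g=0\}$. Theorem 1 with $\sigma=\rho_g$, together with Lemma 1, now gives (1.1). The summands in (1.1) have mean zero and covariance $4^{-1}\int\rho_g\rho_g^T$. When $g=f_\theta$, differentiating $\langle\dot s_\theta,s_\theta\rangle=0$ shows that $A=-\int\dot s_\theta\dot s_\theta^T$. ∎

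Given $\varphi$ as in (ii), condition (iii) holds for all sequences $k_n$ which tend to infinity slowly enough. A suitable gauge exists whenever $\Omega_g(t)=o(t^{1/2})$. Indeed, since $\beta>\frac12$, one may take
$$\varphi(t)=t^\beta+\sup_{u\le t_0}\Omega_g(u)\min\{1,(t/u)^\beta\}$$
with $t_0$ small. The single choice $k\sim(\log n)^2$ serves for all models and densities for which $\Omega_g(t)=O(t^\kappa)$ with some $\kappa>\frac12$.

At the order $t^{1/2}$ itself, a bounded $k$ preserves the rate of convergence.

**THEOREM 3.** *Suppose $T$ is nondegenerate at $g$, $\Theta$ is compact, $\theta\mapsto s_\theta$ is continuous in $L_2$, and $\Omega_g(t)=O(t^{1/2})$. If $k$ is fixed, then $n^{1/2}[\hat\theta_n-T(g)]=O_p(1)$.*

PROOF. The set $\{s_\theta\}$ is totally bounded. By Theorem 1(i), $u_n=v/w_n$ therefore satisfies the assumptions of Lemma 1 in probability. Since $T[u_n]=\hat\theta_n$, the result follows from Theorem 1(ii) with $\varphi(t)=t^{1/2}$. ∎

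**A nonnegative version.** If $k/\log n\to\infty$, Theorem 2 remains true when each $P_i$ is replaced by its positive part. The estimator is then the value of $T$ at a genuine density in every dimension.

To see this, note first that the replacement does not increase the bound in (3.7). If $\eta_i$ is below a small constant $c$, then $S(\Pi_iq_i)\ge\frac12$ on $Q_i$. Hoeffding's (1963) exponential inequality for bounded $U$-statistics then gives $P(P_i(x)<0\mid\mathscr F_i)\lesssim e^{-c'k}$. These cells change $\langle\sigma,v\rangle$ by $O_p(e^{-c'k})$ in all. For any other bounded cell, the change in $\langle\sigma,v_i\rangle$ is at most $CW_i(D_i/|Q_i|)^{1/2}\int_{Q_i}|\sigma|$. This quantity obeys the bound (3.3): in Case 1 by the argument given there, and in Case 2 because $\Delta_0\gamma\gtrsim\eta_i\ge c$. Hence (3.8) applies.

## 4. Conditions on the density

Two lemmas make assumption (ii) of Theorem 2 easy to check. The first keeps Beran's compact support and reduces the smoothness. Let $H^\alpha$ denote the $L_2$ Sobolev space on $R^d$.

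**LEMMA 4.** *Let $0\le\alpha'\le\alpha$ and $0<\alpha<\ell+1$. Suppose*

(i) *$\sigma$ is bounded, belongs to $H^{\alpha'}$, and has compact support $K$;*

(ii) *on a neighborhood of $K$, $g$ is bounded away from $0$ and $\infty$ and agrees with a function in $H^\alpha$.*

*Then $\Omega(\sigma,g;t)=o(t^{(\alpha+\alpha')/d})$ for $\Lambda$ large enough.*

PROOF. Using a smooth cutoff, choose $\tilde g$ equal to $g$ near $K$, bounded away from $0$ and $\infty$, with $\tilde g-1\in H^\alpha$. The space $H^{\alpha'}\cap L_\infty$ is closed under products and under composition with smooth functions vanishing at zero (Runst and Sickel (1996)). Hence $\psi=\sigma\tilde g^{-1/2}$ belongs to it.

Put $h=t^{1/d}$. For small $t$, $\omega(x,t)$ vanishes outside a small neighborhood of $K$. Inside that neighborhood every point is $t$-flat, and the radius of $B(x,t)$ is of exact order $h$.

Let $E_f(x)$ be the root mean square distance of $f$ from the polynomials of degree at most $\ell$ on the ball of radius $Ch$ about $x$. For $f\in H^a$ with $0\le a<\ell+1$, Plancherel's theorem and dominated convergence give
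$$\int E_f^2\lesssim\int\min(1,|h\xi|)^{2\ell+2}|\hat f(\xi)|^2d\xi=o(h^{2a}).$$
So the first and third terms of (2.5) contribute $o(h^{2\alpha})$ and $o(h^{\alpha+\alpha'})$.

With $m=2\ell+2$, the second term contributes at most $C\sup_{|z|\le Ch}\|\tilde g(\cdot+z)-\tilde g\|_m^m$. The Littlewood–Paley pieces $g_j$ of $\tilde g-1$ are uniformly bounded, so $\|g_j\|_m^m\lesssim\|g_j\|_2^2=o(2^{-2j\alpha})$. Since $0<2\alpha/m<1$,
$$\|\tilde g(\cdot+z)-\tilde g\|_m\lesssim\sum_{j\ge0}\min(1,2^j|z|)\|g_j\|_m=o(|z|^{2\alpha/m}).$$
The second term is therefore $o(h^{2\alpha})$. ∎

Beran's assumptions on $g$ and $\rho_g$ fall under $d=1$, $\ell=0$, $\alpha'=0$, with any $\alpha\in(\frac12,1)$. The lemma also covers the critical line $\alpha+\alpha'=d/2$, including $\alpha=\alpha'=d/4$. On that line the admissible growth of $k$ depends on the gauge.

The second lemma removes the compact support. It uses a local radius of smoothness, an idea found in Berrett and Samworth (2023). Here $C^0$ carries the supremum norm, and for integer $\alpha\ge1$ the Hölder class $C^\alpha$ requires Lipschitz derivatives of order $\alpha-1$.

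**LEMMA 5.** *Let $0\le\alpha'\le\alpha\le\ell+1$ and $\alpha+\alpha'>d/2$. Suppose $\sigma=0$ almost everywhere on $\{g=0\}$. Suppose also that there are a constant $M$, a Lipschitz function $r$ positive on $\{g>0\}$, and a measurable function $a$ such that*

(i) *for almost every $x$ with $g(x)>0$, the function $z\mapsto g(x+r(x)z)/g(x)$ on the unit ball is at least $1/M$ and has $C^\alpha$ norm at most $M$;*

(ii) *for the same $x$, $z\mapsto\sigma(x+r(x)z)$ has $C^{\alpha'}$ norm at most $a(x)$ on the unit ball;*

(iii) *$\int_{\{g>0\}}a\,r^{-d/2}\,dx<\infty$.*

*Then $\Omega(\sigma,g;t)=o(t^{1/2})$ for $\Lambda\ge M^2$. If the integral in* (iii) *stays finite with an extra factor $(gr^d)^{-\varepsilon}$ for some $\varepsilon>0$, then $\Omega(\sigma,g;t)=O(t^\kappa)$ for some $\kappa>\frac12$.*

PROOF. Put $\mu=gr^d$, which is bounded by (i), and $\nu=(\alpha+\alpha')/d-\frac12$. Both conclusions follow from

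$$\Omega(\sigma,g;t)\lesssim t^{1/2}\int_{\{g>0\}}a\,r^{-d/2}\min(1,t/\mu)^\nu\,dx. \tag{4.1}$$

The set $\{g=0\}$ contributes nothing to $\Omega$. We divide the remaining points into three sets.

Suppose $t\le c\mu(x)$, with $c$ small. Then $x$ is $t$-flat, and $B(x,t)$ has radius $\lambda r(x)$, where $\lambda\le1$ and $\lambda\lesssim(t/\mu)^{1/d}$. Taylor's theorem gives
$$\Delta_\ell\gamma\lesssim\lambda^\alpha,\qquad\Delta_0\gamma\lesssim\lambda^{\min(\alpha,1)},\qquad|\psi|\lesssim a(x)g(x)^{-1/2},\qquad\Delta_\ell\psi\lesssim a(x)g(x)^{-1/2}\lambda^{\alpha'}.$$
Hence $\omega\lesssim ag^{1/2}(t/\mu)^{\nu+1/2}=t^{1/2}ar^{-d/2}(t/\mu)^\nu$.

Suppose $t>c\mu(x)$ and $x$ is not $t$-flat. Treating balls of radius below and above $r(x)$ separately, we find $t'/|B(x,t')|\lesssim g(x)+tr^{-d}\lesssim tr^{-d}$ for $t'\le t$. So $\omega\lesssim t^{1/2}ar^{-d/2}$.

Suppose finally that $t>c\mu(x)$ and $x$ is $t$-flat. Then $\omega(x,t)\lesssim\operatorname{av}_B|\sigma|g^{1/2}$, and the radius $R$ of $B$ satisfies $R\gtrsim r(x)$. For almost every $y\in B$, $R^d$ is of exact order $t/g(y)$. Also $r(y)\lesssim R$ by the Lipschitz condition, so $\mu(y)\lesssim t$. For a given $y$, the points $x$ concerned lie in a set of volume $O(t/g(y))$. By Fubini's theorem, their total contribution is at most a constant times
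$$\int_{\{\mu\le Ct\}}|\sigma|g^{1/2}\lesssim t^{1/2}\int_{\{0<\mu\le Ct\}}ar^{-d/2}.$$
This proves (4.1). ∎

In each of the following examples, take $\sigma=\dot s_\theta$ and $\alpha=\alpha'=\ell+1$. The stronger conclusion of Lemma 5 holds, so $k\sim(\log n)^2$ gives an efficient estimator wherever $T$ is nondegenerate.

1. The model is normal on $R^d$, with unknown mean and covariance, and $g$ is a finite mixture of normal and Student densities. Take $r=(1+|x|)^{-1}$. Then $a\lesssim e^{-c|x|^2}$ and $gr^d\gtrsim e^{-C|x|^2}$.

2. The model is a Student location and scatter family on $R^d$ with $\nu>0$ degrees of freedom, and $g$ is a finite mixture of Student densities with any degrees of freedom. Take $r=(1+|x|)/2$. Then $ar^{-d/2}\lesssim(1+|x|)^{-d-\nu/2}$. The Cauchy family is included.

3. The model is the gamma family, and $g$ is a gamma density of any shape $\nu>0$, so that $g$ may be unbounded. Take $r=\min(x,1)/2$ for $x>0$. At $\theta=T(g)$, $ar^{-1/2}\lesssim x^{\nu/2-1}|\log x|$ near zero, and $a$ decays exponentially at infinity.

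## 5. Necessity of the conditions

We now consider arbitrary estimators. The random perturbations below are of the kind used by Bickel and Ritov (1988) and Birgé and Massart (1995). The idea of superposing them to obtain one unfavorable density is due to Ritov and Bickel (1990).

**THEOREM 4.** *Fix $\Lambda$, and suppose*

(i) *$T$ is nondegenerate at $g_0$, and $\theta\mapsto s_\theta$ is twice continuously Fréchet differentiable near $\theta_0=T(g_0)$;*

(ii) *on some open set $O$, $g_0$ is positive and $C^\infty$, $\dot s_\theta(x)$ is $C^\infty$ in $(\theta,x)$ for $\theta$ near $\theta_0$, and $\rho_{g_0}$ does not vanish identically;*

(iii) *for some $\kappa>\frac12$ and every $\theta$ near $\theta_0$, $\Omega(\dot s_\theta,g_0;t)=O(t^\kappa)$.*

*Let $\mathscr N$ be a sufficiently small Hellinger ball about $g_0$. For a gauge $\varphi$ with $t^\kappa=O(\varphi(t))$, let $\mathscr G(\varphi)=\{g\in\mathscr N:\Omega_g=O(\varphi)\}$. Then*

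(a) *some estimator is efficient at every $g\in\mathscr G(\varphi)$ if and only if $\varphi(t)=o(t^{1/2})$;*

(b) *some estimator is root-$n$ consistent for $T(g)$ at every $g\in\mathscr G(\varphi)$ if and only if $\varphi(t)=O(t^{1/2})$;*

(c) *no estimator is efficient at every $g\in\mathscr N$ for which $\Omega_g(t)=o(t^{1/2})$.*

By Lemma 5, the assumptions hold for the normal and Student location-scale families, with $g_0$ in the family and $\Lambda$ large. Part (c) shows that the dependence on the gauge in Theorem 2 cannot be removed. It is related to the failure of adaptation found by Efromovich and Low (1996) for quadratic functionals.

PROOF. Choose a small closed ball $U$ about $\theta_0$, and then $\mathscr N$ small. For $g\in\mathscr N$, the function $\langle s_\theta,g^{1/2}\rangle$ has a negative definite Hessian on $U$. Its supremum outside the interior of $U$ is less than its value at $\theta_0$. So $T$ is nondegenerate and continuous on $\mathscr N$. Sufficiency in (a) follows from Theorem 2. Sufficiency in (b) follows from Theorem 3 with $U$ in place of $\Theta$.

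By (ii), we may also arrange that $e^T\rho_g\ge c>0$ on a closed cube $K\subset O$, for some unit vector $e$ and all $g\in\mathscr N$. Fix a nonzero $C^\infty$ function $b$, supported inside the unit cube, with $\int b=0$ and $|b|\le\frac12$.

*Step 1: passage to one density.* Given $\tilde\theta_n$, we shall construct densities $g^{(0)}=g_0,g^{(1)},\dots$ and sample sizes $n_1<n_2<\cdots$ such that

$$P_{g^{(i)}}\big\{n_i^{1/2}|\tilde\theta_{n_i}-T(g^{(i)})|>i\big\}\ge\tfrac13. \tag{5.1}$$

At each stage, $g^{(i)}$ can be taken as near to $g^{(i-1)}$ as we please. The densities can therefore be made to converge to some $g\in\mathscr N$ so fast that, for every $i$, $n_i^{1/2}|T(g)-T(g^{(i)})|\le1$ and the laws of $n_i$ observations from $g$ and from $g^{(i)}$ differ by at most $1/12$ in total variation. Then $\tilde\theta_n$ is not root-$n$ consistent at $g$, and in particular is not efficient there.

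*Step 2: one perturbation.* Write $f=g^{(i-1)}$, which is smooth on $O$ and at least $g_0/2$. Divide $K$ into $m$ equal cubes of side $h$. Let $b_1,\dots,b_m$ be the copies of $b$ obtained by translating and rescaling its argument to these cubes. For independent random signs $z_l$, put
$$f_z=f+\delta\sum_lz_lb_l .$$
Let $m\to\infty$ and $\delta\to0$, with $m\delta^2\to\infty$. We have
$$\langle\rho_f,f_z^{1/2}\rangle=\delta\sum_lz_l\int\frac{\rho_fb_l}{2f^{1/2}}-\int\frac{\rho_f\,(f_z^{1/2}-f^{1/2})^2}{2f^{1/2}}.$$
The first term has mean square $O(\delta^2/m)=o(\delta^4)$. The component of the last integral along $e$ is at least $c\delta^2$. By Lemma 1, with probability tending to one,

$$|T(f_z)-T(f)|\ge c\delta^2. \tag{5.2}$$

Let $L$ be the likelihood ratio, for $n$ observations, of the mixture over $z$ with respect to $f$. With $a_l=\delta^2\int b_l^2/f\lesssim\delta^2/m$ and an independent copy $z'$ of $z$,

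$$E_fL^2=E\Big(1+\sum_lz_lz_l'a_l\Big)^n\le\prod_l\cosh(na_l)\le\exp(Cn^2\delta^4/m). \tag{5.3}$$

When this is bounded, tightness and convergence in probability under $f$ carry over to the mixture.

*Step 3: the case of* (b). Suppose $\varphi(t)/t^{1/2}$ is unbounded near zero and $\tilde\theta_n$ is root-$n$ consistent at $f$. Since $\varphi$ is a gauge, $m^{1/2}\varphi(1/m)\to\infty$ along a sequence of $d$th powers $m$. Take
$$\delta^2=\min\{\varphi(1/m),m^{-1/4}\},\qquad n=\lceil m^{1/2}\delta^{-2}\rceil .$$
Then (5.3) is bounded, so $n^{1/2}[\tilde\theta_n-T(f)]$ is tight under the mixture. On the other hand $n^{1/2}\delta^2\to\infty$. By (5.2), some $g^{(i)}=f_z$ satisfies (5.1) for every large $m$ in the sequence.

*Step 4: the cases of* (a) *and* (c). Suppose $\limsup\varphi(t)/t^{1/2}>0$ and $\tilde\theta_n$ is efficient at $f$. For (c), use $\varphi(t)=t^{1/2}$. Let $m$ run through $d$th powers with $\varphi(1/m)\ge cm^{-1/2}$. Take
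$$\delta^2=4^{-i}m^{-1/2},\qquad n=Mm,$$
with $M$ a fixed integer. Again (5.3) is bounded as $m\to\infty$. Hence the expansion (1.1) at $f$ holds under the mixture.

The linear term of that expansion has second moment at most $C+O(n\delta^2/m)=C+o(1)$ under the mixture, where $C$ does not depend on $M$. But $n^{1/2}\delta^2=4^{-i}M^{1/2}$. Choosing first $M$ and then $m$ large, we obtain (5.1) from (5.2) for some $g^{(i)}=f_z$.

*Step 5: membership in the class.* It remains to show that every $g^{(i)}$, and the limit $g$, lie in the class under consideration. The hypotheses on $\tilde\theta_n$ in Steps 3 and 4 are then available at each stage, and Step 1 gives the contradiction.

Let $K'\subset O$ be a compact neighborhood of $K$. For small $t$ and $x\notin K'$, the ball $B(x,t)$ misses $K$. These points contribute $O(t^\kappa)$ to the modulus, by (iii). The points of $K'$ are $t$-flat for small $t$, with radii of order $t^{1/d}$. For the smooth densities $g^{(i)}$ they contribute $O(t^\beta)$. Both orders are $O(\varphi(t))$ and $o(t^{1/2})$.

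Now consider $g$. Let $\delta_i$ and $h_i$ be the values chosen at stage $i$, so that $\delta_i^2\lesssim\varphi(h_i^d)$. Put $\lambda_i=\delta_i^{1/(\ell+1)}/h_i$. Because $\ell+1>d/4$, this quantity tends to infinity with $m$ at each stage. We may thus require $\lambda_{i+1}\ge2\lambda_i\ge2$ and $\delta_{i+1}\le\delta_i/2$.

On $K'$, the derivatives of $g^{(i)}$ of order $1\le j\le\ell+1$ are then $O(\lambda_i^j)$, uniformly in $i$. By the chain rule, so are those of $\rho_g(g^{(i)})^{-1/2}$. The same holds on a slightly larger set, and $|g-g^{(i)}|\lesssim\delta_{i+1}$. For $h_{i+1}<h=t^{1/d}\le h_i$, Taylor's theorem gives
$$\Delta_\ell\gamma+\Delta_\ell\psi\lesssim(\lambda_ih)^{\ell+1}+\delta_{i+1},\qquad\Delta_0\gamma\lesssim\lambda_ih+\delta_{i+1}.$$
Consequently, on $K'$,
$$\omega(x,t)\lesssim\delta_i^2(t/h_i^d)^\beta+\delta_{i+1}^2\lesssim\varphi(t),$$
by the two monotonicity properties of a gauge. For the choices in Step 4, the middle expression is also $O(4^{-i}t^{1/2})=o(t^{1/2})$. This completes the proof of all three parts. ∎

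The last result concerns positivity. A single zero of an infinitely differentiable density can defeat any given estimator, and the exponent $d/2$ in Lemma 5(iii) cannot be lowered. The proof uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

**THEOREM 5.** *Suppose* (i) *and* (ii) *of Theorem 4 hold. Let $\mathscr N$ and $K$ be as in its proof, and let $x_0$ be the centre of $K$. For every estimator and every $0<\nu<d/2$, there is a density $g\in\mathscr N$ such that*

(a) *$g$ is proportional to $g_0$ off $K$, is $C^\infty$ on $O$, and is positive on $O\setminus\{x_0\}$;*

(b) *condition* (i) *of Lemma 5 holds on $K\setminus\{x_0\}$ for every $\alpha$, with a Lipschitz function $r$ satisfying $\int_Kr^{-\nu}<\infty$;*

(c) *the estimator is not root-$n$ consistent for $T(g)$ at $g$.*

PROOF. Let $x_0=0$. Start from a density $g^{(0)}\in\mathscr N$ proportional to $g_0\chi$. Here $\chi\le1$ is smooth, positive except at 0, equal to 1 outside a small neighborhood of 0, and equal to $\exp(-\log^2|x|)$ near 0. We construct a sequence satisfying (5.1) and apply Step 1 above. Fix $2<\lambda<d/\nu$ and a large integer $N$.

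The function $\Phi(z)=\int_{[0,1]^d}(1+zb)^{1/2}$ is not a polynomial on $[-1,1]$, since none of its even Taylor coefficients vanishes. By the Hahn–Banach and Riesz theorems, there are probability measures $\mu_0$ and $\mu_1$ on $[-1,1]$ with equal moments up to order $N$ and with $\int\Phi\,d\mu_0\ne\int\Phi\,d\mu_1$.

At stage $i$, put $f=g^{(i-1)}$. Take a cube $K_i$ of side $l$, centred at distance $l^{1/2}$ from 0, and let $l\to0$. On $K_i$, $f=\varepsilon(1+o(1))$ uniformly, where $\varepsilon=\min_{K_i}f$ tends to zero faster than any power of $l$. Divide $K_i$ into $m$ cubes of side $h_i\sim l^\lambda$, with corresponding copies $b_j$ of $b$. Put $f_z=f+\varepsilon\sum z_jb_j$, where the $z_j$ are independent with law $\mu_0$, or with law $\mu_1$. By Lemma 1 and the law of large numbers, under $\mu_\iota$,

$$e^T[T(f_z)-T(f)]=\varepsilon^{1/2}l^d\Big[e^T\rho_f(0)\Big(\int\Phi\,d\mu_\iota-1\Big)+o_p(1)\Big]. \tag{5.4}$$

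Take $n=\lceil m^{-1/N}/(\varepsilon h_i^d)\rceil$. The probability that some subcube contains more than $N$ observations is $O(m\cdot m^{-(N+1)/N})\to0$. Off this event the likelihood has degree at most $N$ in each $z_j$, so the two mixture densities coincide. Their total variation distance therefore tends to zero.

The two values in (5.4) are separated by a multiple of $\varepsilon^{1/2}l^d$. Since $\lambda>2$, for $N$ large enough,
$$n^{1/2}\varepsilon^{1/2}l^d\ge m^{-1/(2N)}l^dh_i^{-d/2}\to\infty .$$
Under one of the two mixtures, the error of the estimator thus exceeds $in^{-1/2}$ with probability at least $\frac12-o(1)$. Some $f_z$ then satisfies (5.1), which gives (c). The rapid decay of $\varepsilon$ gives (a).

For (b), let $l_i$ be the side of $K_i$, chosen to decrease rapidly, and take
$$r(x)=c\min\Big\{|x|^2,\ \inf_i\,[h_i+\operatorname{dist}(x,K_i)]\Big\}$$
with $c$ small. On a ball of radius $r(x)$, the density $g^{(0)}$ is comparable to its value at $x$, and its rescaled derivatives are bounded relative to that value. If the ball meets $K_i$, then $r(x)\lesssim h_i$, so the rescaled derivatives of the perturbation are bounded in the same way. Also $\frac12g^{(0)}\le g\le\frac32g^{(0)}$. This gives condition (i) of Lemma 5.

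Finally, $|x|^{-2\nu}$ is integrable on $K$. Near 0, the inequality $h_i+\operatorname{dist}(x,K_i)<|x|^2$ holds only within distance $Cl_i$ of $K_i$. Therefore
$$\int_Kr^{-\nu}\lesssim1+\sum_il_i^{\,d-\lambda\nu}<\infty .\qquad∎$$
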